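# Beyond Pairwise Comparisons: A Characterization of When Population-Proportional Alignment Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is population-proportional if it selects each group's favorite response with probability comparable to the group's size. Without group labels, the best such guarantee from pairwise comparisons decays like $1/M$ in the number $M$ of responses. We determine exactly which restrictions on individual preferences remove the dependence on $M$ when each evaluator ranks a slate of bounded size. The answer is governed by one combinatorial parameter, the *contour dimension*. If it equals $d<\infty$, slates of size three give every group a probability bounded below independently of $M$, and slates of size $d+2$ give perfect proportionality. Neither algorithm needs to know the preference model, and both slate sizes are optimal for such algorithms. If the dimension is infinite, then for every slate size $k$ some group of share at least $1/(8k^2)$ receives vanishing probability, even if the model is known. The optimal proportionality factor is then $\Theta(\min\{1,k^2/M\})$, the same as with no assumption at all.

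## 1 Introduction

Preference learning turns comparisons from many evaluators into a single policy. The standard methods, reinforcement learning from human feedback (Christiano et al., 2017) and Nash learning from human feedback (Munos et al., 2024), can place all probability on the choice of a narrow majority. A natural alternative is to serve each group in proportion to its size. The difficulty is that groups are unlabeled and each evaluator sees very few responses.

Kim, Zhang, Ozdaglar and Parrilo (2026) formalize this goal as population-proportional alignment (PPA): a response ranked first by a share $w$ of the population should have probability at least $\alpha w$. They bound the shares consistent with pairwise data and build a policy from these bounds. They also show that no pairwise algorithm has a uniform guarantee $\alpha>2/M$. For a language model $M$ is enormous, so a useful guarantee must not depend on it.

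Two remedies have been studied. The first is to collect more feedback per evaluator. Slates of size $k$ protect groups larger than about $1/k$ (Cai and Zheng, 2026; see also Haghtalab et al., 2026), but no slate size below $M$ determines the top-choice shares (Halpern et al., 2024). The second is to restrict preferences, for example to few types (Mao and Wu, 2022), a known single-peaked axis (Ouaguenouni et al., 2026), or linear rewards with known and rich features (Ge et al., 2026). These results treat one model at a time. They do not say which structure is necessary, or whether protecting every group is easier than representing it proportionally.

### 1.1 Our contribution

We answer both questions for every preference model, meaning every set of admissible rankings. The main result is Theorem 3.4: with slates of bounded size, a model permits some $M$-independent guarantee for every group if and only if it permits perfect proportionality, and both happen exactly when its contour dimension is finite.

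The proof has two main new parts. First, every model of infinite dimension contains one of two explicit submodels, in which a group of constant size can be hidden. Second, in finite dimension, a least-squares rule on slates of size three protects every group, however large the dimension. Exact recovery in finite dimension follows from a classical lemma on VC classes. We show that its slate size $d+2$ is a sharp threshold when the model is unknown: with one response fewer, the guarantee can fall from $1$ to $(\log_2 M)^d/M$. We also give a finite-sample version that covers lower-ranked preferences.

**Organization of the paper.** Section 2 sets up the problem, and Section 3 states the axioms and the characterization. Section 4 presents the algorithms, and Section 5 the impossibility result. Appendix A discusses further related work. The remaining appendices contain the proofs.

## 2 Preliminaries

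### 2.1 Preference models and profiles

Let $\mathcal U$ be a possibly infinite set of responses. A *preference model* $\mathcal R$ is a set of strict total orders on $\mathcal U$. A *menu* is a finite set $\mathcal Y\subseteq\mathcal U$ of $M\ge2$ alternatives, and a *profile* $\sigma$ is a distribution over rankings of $\mathcal Y$. The profile is *from* $\mathcal R$ if every ranking in its support is the restriction of a member of $\mathcal R$. A model thus restricts individuals and allows every mixture of them.

The *group* of $y$ consists of the evaluators who rank $y$ first, and its share is $w_y^\sigma$. A *policy* is a distribution $\pi$ on $\mathcal Y$. *Random dictatorship* is the policy $\pi=w^\sigma$.

### 2.2 Preference learning from slates

For $k\ge2$, the *slate data* $\mathrm P_k^\sigma$ lists the distribution of the ranking restricted to each set of at most $k$ alternatives. The case $k=2$ is the usual pairwise preference function. An *algorithm with slate size $k$* maps $(\mathcal Y,\mathrm P_k^\sigma)$ to a policy. A randomized algorithm is identified with its mean policy.

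An algorithm may depend on $\mathcal R$, and we call it *model-free* if it does not. Our exact-data algorithms use only joint laws of events $\{z\succ y\}$ with a common $y$. By inclusion–exclusion, it is enough for them to observe the winner of each slate.

## 3 Axiomatic framework and characterization

### 3.1 Motivating example

Suppose half of the evaluators hold one ranking and half hold its reverse. Every pairwise probability is $1/2$, whatever the ranking, so any alternative could be the favorite of half the population. Slates of size three resolve the ambiguity, because the middle element of a triple never wins.

Now compare two models with roughly $2^M$ rankings each. In the first, preferences are single-peaked. In the second, each evaluator splits the alternatives into an upper and a lower tier and orders both tiers by index. We will see that triples give perfect proportionality in the first model, while no bounded slate size protects all groups in the second. The number of admissible rankings therefore does not decide the question.

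### 3.2 Axioms

The first axiom is the uniform form of PPA from Kim et al. (2026). The second asks only that a group of fixed size not vanish as the menu grows.

**Definition 3.1 (Uniform PPA).** An algorithm satisfies *$\alpha$-PPA on $\mathcal R$* if $\pi(y)\ge\alpha w_y^\sigma$ for every menu, every profile from $\mathcal R$, and every $y$.

**Definition 3.2 (Minority protection).** An algorithm *protects minorities on $\mathcal R$* if there is a nondecreasing $f:(0,1]\to(0,1]$ such that $\pi(y)\ge f(w_y^\sigma)$ for every menu, every profile from $\mathcal R$, and every $y$ with $w_y^\sigma>0$.

### 3.3 The characterization

**Definition 3.3 (Contour dimension).** The *contour dimension* $d(\mathcal R)$ is the supremum of all $n$ for which there are $y,z_1,\dots,z_n\in\mathcal U$ with the following property. For every $T\subseteq[n]$, some ranking in $\mathcal R$ has $z_j\succ y$ exactly for $j\in T$.

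This is the largest VC dimension, over $y$, of the family of upper contour sets of $y$. The *dual dimension* $d^*(\mathcal R)$ is the largest VC dimension, over $y$, of the family of sets $\{r\in\mathcal R:z\succ_r y\}$ indexed by $z\in\mathcal U$. The duality bound of Assouad (1983) gives $d^*<2^{d+1}$. The dimensions of a profile are those of its support.

Many standard models have finite dimension:

- Linear rewards with $D$ features have $d,d^*\le D$.
- A model with $K$ rankings has $d\le\log_2K$.
- Single-peaked preferences have $d\le1$.
- Rewards computed from a $D$-dimensional evaluator embedding by $t$ arithmetic operations and comparisons, such as ReLU networks, have $d=O(Dt)$ (Goldberg and Jerrum, 1995).

**Theorem 3.4 (Characterization).** *For every preference model $\mathcal R$, the following are equivalent.*

- *(a) The contour dimension of $\mathcal R$ is finite.*
- *(b) For some $k$, an algorithm with slate size $k$ implements random dictatorship on $\mathcal R$.*
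- *(c) For some $k$ and $\alpha>0$, an algorithm with slate size $k$ satisfies $\alpha$-PPA on $\mathcal R$.*
- *(d) For some $k$, an algorithm with slate size $k$ protects minorities on $\mathcal R$.*
- *(e) An algorithm with slate size three protects minorities on $\mathcal R$.*

The implications (b)⇒(c)⇒(d) and (e)⇒(d) are immediate. Theorem 4.1 gives (a)⇒(b), Theorem 4.4 gives (a)⇒(e), and Theorem 5.3 gives (d)⇒(a). Table 1 summarizes the quantitative results.

**Table 1: Worst-case guarantees for a group of share $w$**

| Dimension | Slate size | Achievable | Limit |
|---|---|---|---|
| $1\le d<\infty$ | $2$ | $\alpha=1/M$ | $\alpha\le2/M$ (model-free) |
| $d<\infty$ | $3\le k\le d+1$ | $\pi(y)\ge e^{-C(d^*+1)/w}$ | $\alpha\le(\log_2M)^d/M$ for infinitely many $M$ (model-free) |
| $d<\infty$ | $k\ge d+2$ | $\pi(y)=w$ | none |
| infinite | any $k$ | $\alpha=k^2/(k^2+8M)$ | $\alpha\le8k^2/M$ (even if $\mathcal R$ is known) |

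## 4 Algorithmic framework and theoretical guarantees

### 4.1 Population distribution recovery from slates

Following the feasible-set approach of Kim et al. (2026), let $\mathcal W_k(\sigma)$ be the set of share vectors $w^{\sigma'}$ of all profiles $\sigma'$ on $\mathcal Y$ with $\mathrm P_k^{\sigma'}=\mathrm P_k^\sigma$. No restriction is placed on $\sigma'$. The model-free algorithm $F^{\rm feas}$ returns
$$\pi(y)\propto\max\{w_y:w\in\mathcal W_k(\sigma)\}.$$

**Theorem 4.1 (Perfect PPA).** *If $\sigma$ has contour dimension at most $k-2$, then $\mathcal W_k(\sigma)=\{w^\sigma\}$, and $F^{\rm feas}$ returns $w^\sigma$.*

See Appendix B for the proof. Since the feasible set is a single point, the data certify the policy to someone who does not trust the model. The next result shows that the slate size cannot be lowered, even at a large loss in $\alpha$.

**Theorem 4.2 (Sharp threshold).** *Let $d\ge1$, let $q>d$ be prime, and let $M=q^q$. For every model-free algorithm with slate size $d+1$, there are a profile on $M$ alternatives of contour dimension at most $d$ and an alternative $y$ such that*
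$$w_y^\sigma=q^{-d}\ge(\log_2M)^{-d}\qquad\text{and}\qquad\pi(y)\le1/M.$$

The proof is in Appendix D.

### 4.2 Minority protection from slates of size three

When $d$ is large, slates of size $d+2$ are impractical. We now show that triples still protect every group.

**Definition 4.3.** For each alternative $y$, let
$$u_y:=\min_{c\in\mathbb R^{\mathcal Y\setminus\{y\}}}\ \mathbb E_{r\sim\sigma}\Big[\Big(1-\sum_{z\ne y}c_z\mathbf 1\{z\succ_r y\}\Big)^2\Big].$$
The algorithm $F^{\rm tri}$ sorts the alternatives with $u_y>0$ by decreasing $u_y$, breaking ties arbitrarily. It gives the $j$-th one probability proportional to $1/(j(j+1))$.

Each $u_y$ is the value of a least-squares problem whose coefficients come from $\mathrm P_3^\sigma$. The expression being squared equals $1$ on the group of $y$, so $u_y\ge w_y^\sigma$. Restricting $c$ to coordinate vectors recovers the pairwise bound $\min_z\mathrm P(y\succ z)$ of Kim et al. (2026). In particular, Pareto-dominated alternatives receive probability zero.

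Call $\sigma$ *$\eta$-close* to $\sigma^\circ$ if the two can be coupled so that, for each pair of alternatives, the coupled rankings disagree with probability at most $\eta$. For example, an $\eta$ fraction of the evaluators may report arbitrary rankings.

**Theorem 4.4 (Minority protection).** *There is an absolute constant $C$ with the following property. If $\sigma$ is $\eta$-close to a profile of dual dimension at most $d^*$, then $F^{\rm tri}$ satisfies*
$$\pi(y)\ge\exp\Big(-\frac{C(d^*+1)}{w_y^\sigma}\Big)\qquad\text{whenever }w_y^\sigma>16\eta.$$

The proof is in Appendix C. The algorithm needs neither $d^*$ nor $\eta$. Taking $\eta=0$ proves (a)⇒(e).

Three cannot be replaced by two in condition (e), even for a known model. Take countably many responses on a circle and the tie-free rankings given by linear rewards. Each alternative in a menu is first in some such ranking, and the reverse ranking is also admissible. The example of Section 3.1 then forces $f(1/2)\le1/M$ for all $M$.

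The guarantee is weak for small groups, but its exponential form is unavoidable.

**Proposition 4.5.** *Let $s\ge1$ be an integer and $w=2^{-s}$. For every model-free algorithm with slate size three, some profile with $d,d^*\le s$ has a group of share $w$ whose favorite receives probability at most $2^{1-1/w}$.*

See Appendix D for the proof.

### 4.3 Finite samples and lower-ranked preferences

In a large menu, a group may agree on a set of responses, such as the paraphrases of one answer, without agreeing on a favorite. For $S\subseteq\mathcal Y$, let $w^\sigma(S)$ be the share of evaluators who rank all of $S$ above all of $\mathcal Y\setminus S$. They form a *solid coalition* (Dummett, 1984). Assume that we can sample from a reference policy $\pi_{\rm ref}$.

**Theorem 4.6.** *Let $\sigma$ have contour dimension at most $d$, and let $\epsilon,\delta,\kappa\in(0,1/2)$. Given $d,\epsilon,\delta,\kappa$, a model-free algorithm can ask each of*
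$$2^{O((d+1)/\epsilon)}\,\kappa^{-1}\log^2\frac1{\kappa\delta}$$
*independent evaluators to rank one slate of size at most $d+2$ and return a policy $\pi$ such that, with probability at least $1-\delta$,*
$$\pi(S)\ge w^\sigma(S)-\epsilon\qquad\text{for all }S\text{ with }\pi_{\rm ref}(S)\ge\kappa.$$

The proof is in Appendix E. The sample size does not involve $M$.

## 5 Impossibility in infinite dimension

A model of infinite dimension may be highly irregular, and its short slates could in principle encode each evaluator's favorite. The key step is to find a menu on which no such encoding survives.

**Definition 5.1 (Two-tier models).** For $x\in\{0,1\}^M$, let $r_x$ rank the alternatives $y_i$ with $x_i=1$ above the others, in increasing order of index. In the *parallel* two-tier model, the lower tier is also in increasing order. In the *reversed* two-tier model, it is in decreasing order.

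**Lemma 5.2 (Unavoidable submodels).** *If $d(\mathcal R)=\infty$, then for every $M\ge2$ there is a menu $\{y_1,\dots,y_M\}$ on which $\mathcal R$ induces all the rankings of one of the two-tier models.*

**Theorem 5.3 (Hidden groups).** *Let $d(\mathcal R)=\infty$ and $k,M\ge2$. There are a menu $\{y_1,\dots,y_M\}$ and profiles $\sigma_1,\dots,\sigma_M$ from $\mathcal R$, all with the same slate data $\mathrm P_k$, such that*
$$w^{\sigma_i}_{y_i}\ge\frac1{8k^2}\qquad\text{for every }i.$$

Both proofs are in Appendix F. Any algorithm returns the same policy on all $M$ profiles, and some $y_i$ receives at most $1/M$. Hence $f(1/(8k^2))\le1/M$ for every $M$, which rules out minority protection. Likewise $\alpha\le8k^2/M$ on this menu. The proof also covers evaluators who each answer up to $k/2$ adaptively chosen pairwise comparisons.

This bound is matched without any assumption on preferences.

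**Proposition 5.4.** *A model-free algorithm with slate size $k$ achieves $\alpha\ge k^2/(k^2+8M)$ on all profiles with $M$ alternatives.*

See Appendix G for the proof. Thus, for every model of infinite dimension, the optimal factor on the worst menu of size $M$ lies between $\frac19\min\{1,k^2/M\}$ and $8\min\{1,k^2/M\}$. Knowing such a model improves the worst case by at most a constant factor.

## 6 Conclusion and future directions

Finite contour dimension is necessary and sufficient for label-free proportional alignment from bounded slates. Under this condition, triples protect every group and slates of size $d+2$ represent every group exactly.

Three questions remain. The sample bound in Theorem 4.6 is exponential in $d/\epsilon$, and we do not know whether it can be made polynomial in $1/\epsilon$ for fixed $d$. Lemma 5.2 relies on a Ramsey theorem, so it says little about a particular model of moderate dimension. Finally, our models restrict individual rankings. Parametric restrictions on the population distribution, such as a single Plackett–Luce model, fall outside the characterization.

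## A Additional related work

**Unrestricted preferences.** Bentert and Skowron (2020) and Halpern et al. (2024) identify the scoring rules computable from slates. Chierichetti et al. (2024) show that slates of size about $\sqrt M$ are necessary and sufficient to approximate general random utility models, a scale familiar from approximate inclusion–exclusion (Linial and Nisan, 1990). Cai et al. (2026) hide a candidate by moment matching. The polynomial arguments in Appendices F.2 and G belong to this line of work. Our addition is that the obstruction occurs inside every model of infinite dimension.

**Structured preferences.** Functions on a class of VC dimension $d$ are polynomials of degree at most $d$ (Frankl and Pach, 1983; Smolensky, 1997). Yang et al. (2013) show that a distribution on a known VC class is determined by its $d$-wise marginals. Theorem 4.1 applies this principle, using one further coordinate to remove knowledge of the class.

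**Three-way comparisons.** Chidambaram et al. (2025) and Cherapanamjeri et al. (2025) use triples to identify particular utility models. Theorem 4.4 also applies when triples do not identify the population. The bound $u_y\ge w_y^\sigma$ is a form of Gallot's (1966) inequality. The packing argument in Appendix C adapts Talagrand's proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), with a different convex body for each alternative.

## B Proof of Theorem 4.1

We prove a stable version, which Appendix E also uses.

**Lemma B.1.** *Let $\mu,\nu$ be distributions on $\{0,1\}^m$, and let the support of $\mu$ have VC dimension at most $d$. Suppose $|\mu(x_T=b)-\nu(x_T=b)|\le\xi$ for all $|T|\le d+1$ and $b\in\{0,1\}^T$. Then*
$$|\mu(\mathbf 0)-\nu(\mathbf 0)|\le3\cdot2^{(d+3)m}\xi.$$

*Proof.* For each $T$ of size $d+1$, choose a pattern $b_T$ with $\mu(x_T=b_T)=0$. Let $\mathcal C$ be the set of points avoiding all these patterns. Then $\mu(\mathcal C)=1$ and $\nu(\mathcal C^c)\le2^m\xi$.

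On $\mathcal C$ the polynomial $\mathbf 1\{x_T=b_T\}$ vanishes. Expanding it expresses $\prod_{j\in T}x_j$ as a signed sum of fewer than $2^{d+1}$ monomials indexed by proper subsets of $T$.

Start from $\prod_{j\le m}(1-x_j)$, whose coefficients have $\ell_1$ norm $2^m$. In each round, apply one such substitution to every monomial of degree above $d$. A round lowers the degree and multiplies the norm by at most $2^{d+1}$. After at most $m$ rounds we obtain a polynomial $p$ of degree at most $d$ and norm at most $B=2^{(d+2)m}$ that equals $\mathbf 1\{x=\mathbf 0\}$ on $\mathcal C$. Therefore
$$\mathbb E_\mu p=\mu(\mathbf 0),\qquad|\mathbb E_\mu p-\mathbb E_\nu p|\le B\xi,\qquad|\mathbb E_\nu p-\nu(\mathbf 0)|\le(B+1)2^m\xi.$$
Adding the two errors proves the lemma. ∎

Now let $\mathrm P_k^{\sigma'}=\mathrm P_k^\sigma$ and fix $y$. Let $\mu$ and $\nu$ be the laws of $(\mathbf 1\{z\succ y\})_{z\ne y}$ under $\sigma$ and $\sigma'$. Any $k-1$ coordinates are observed on one slate of size $k$. Lemma B.1 with $d=k-2$ and $\xi=0$ gives $w_y^{\sigma'}=w_y^\sigma$. ∎

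## C Proof of Theorem 4.4

Fix $w\in(16\eta,1]$ and let $A=\{y:u_y\ge w\}$. We bound $|A|$ by finding $|A|$ disjoint sets of substantial Gaussian measure.

**Step 1: Separating vectors.** Let $H$ be the Euclidean space $L^2$ of the finite probability space that carries the coupled rankings $(r,r^\circ)$. Put
$$a_{yz}=\mathbf 1\{z\succ_r y\},\qquad a^\circ_{yz}=\mathbf 1\{z\succ_{r^\circ}y\},$$
so that $\|a_{yz}-a^\circ_{yz}\|\le\sqrt\eta$.

For $y\in A$, let $\rho_y$ be the component of the constant function $1$ orthogonal to $\operatorname{span}\{a_{yz}\}_z$. Then $\|\rho_y\|^2=\langle\rho_y,1\rangle=u_y$. The vector $v_y=\rho_y/u_y$ satisfies
$$\langle v_y,1\rangle=1,\qquad\langle v_y,a_{yz}\rangle=0,\qquad\|v_y\|^2\le1/w.$$
For distinct $y,z\in A$ we have $a_{yz}=1-a_{zy}$, so $\langle v_z-v_y,a_{yz}\rangle=1$. By Cauchy–Schwarz,
$$\langle v_z-v_y,a^\circ_{yz}\rangle\ge1-2\sqrt{\eta/w}\ge\tfrac12.\tag{1}$$

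**Step 2: One body for each alternative.** Let $G$ be a standard Gaussian vector in $H$, with law $\gamma$. We use Dudley's entropy bound together with the covering bound for VC classes (Vershynin, 2018, Chapter 8). They imply that a family $\mathcal E$ of events with VC dimension at most $V$ satisfies
$$\mathbb E\max_{E\in\mathcal E}|\langle G,\mathbf 1_E\rangle|\le C_0\sqrt{V+1}$$
for an absolute constant $C_0$.

For fixed $y$, the events $\{z\succ_{r^\circ}y\}$ have VC dimension at most $d^*$. Set $s=2(C_0+1)\sqrt{d^*+1}$. By Markov's inequality, the symmetric set
$$K_y=\Big\{g\in H:\ |\langle g,1\rangle|+\max_z|\langle g,a^\circ_{yz}\rangle|\le s\Big\}$$
has $\gamma(K_y)\ge1/2$.

**Step 3: Packing.** Let $y,z\in A$ be distinct. Since $a^\circ_{yz}=1-a^\circ_{zy}$, the bound $|\langle g,a^\circ_{yz}\rangle|\le s$ holds on both $K_y$ and $K_z$. If $5sv_y+K_y$ met $5sv_z+K_z$, taking inner products with $a^\circ_{yz}$ and using (1) would give $5s/2\le2s$. These translates are therefore disjoint.

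For any vector $v$ and symmetric measurable set $K$,
$$\gamma(v+K)=e^{-\|v\|^2/2}\int_K\cosh\langle v,g\rangle\,d\gamma(g)\ge e^{-\|v\|^2/2}\gamma(K).$$
Summing over the disjoint translates gives $|A|\le2\exp(25s^2/(2w))$.

**Step 4: The policy.** Take $w=w_y^\sigma$. Since $u_y\ge w$, the position $j$ of $y$ in the sorted list is at most $|A|$. The weights $1/(j(j+1))$ sum to less than one, so
$$\pi(y)\ge\frac1{2|A|^2}\ge\frac18\exp(-25s^2/w).$$
This is at least $\exp(-C(d^*+1)/w)$ for an absolute constant $C$. ∎

## D Proofs of Theorem 4.2 and Proposition 4.5

Let $\mathcal Y\subseteq\{0,1\}^h$, and let $c(y,z)$ be the first coordinate at which $y$ and $z$ differ. An evaluator of *type* $x\in\mathcal Y$ orders the alternatives $y$ lexicographically by $y\oplus x$, smallest first. This ranking has three properties.

1. Its top alternative is $x$.
2. It has $z\succ y$ exactly when $x_{c(y,z)}\ne y_{c(y,z)}$. Hence the contour dimension of a set of types is at most its VC dimension.
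3. Its restriction to a given slate of size $k$ depends on at most $k-1$ fixed coordinates of $x$. Indeed, each $c(y,z)$ is the level of a branching node in the binary prefix tree of the slate, and there are $k-1$ such nodes.

**Proof of Theorem 4.2.** Let $\mathcal Y$ consist of all functions $\mathbb F_q\to\mathbb F_q$, each encoded by the indicator of its graph in $\{0,1\}^{q^2}$. For each coset of the polynomials of degree less than $d$, take the profile whose type is uniform on that coset.

Two distinct members of a coset agree at no more than $d-1$ points. Shattering $d+1$ coordinates would require one graph containing all of them and another containing exactly $d$ of them. This is impossible, so each profile has dimension at most $d$.

In every coset, the values at any $d$ distinct points are independent and uniform. Any $d$ bits of the type therefore have the same law in all cosets. By property 3, all these profiles have the same data $\mathrm P_{d+1}$. The common output gives some $y$ probability at most $1/M$, while $y$ has share $q^{-d}$ in its own coset. Finally, $q\le\log_2M$. ∎

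**Proof of Proposition 4.5.** Let $h=2^s-1$ and $\mathcal Y=\{0,1\}^h$, with coordinates indexed by the nonzero $c\in\mathbb F_2^s$. Take the uniform profiles on the cosets of the code $\{(\langle a,c\rangle)_c:a\in\mathbb F_2^s\}$. In each coset the bits are uniform and pairwise independent, so the data $\mathrm P_3$ coincide.

Each profile has $2^s$ types, so $d\le s$. For fixed $y$ there are at most $h+1=2^s$ events $\{z\succ y\}$, so $d^*\le s$. Some $y$ receives at most $2^{-h}=2^{1-1/w}$, and it has share $w$ in its own coset. ∎

## E Proof of Theorem 4.6

Set $n=\lceil2/\epsilon\rceil$, $\zeta=\epsilon/(4n)$, and $L=\lceil\kappa^{-1}\ln(2/(\epsilon\delta))\rceil$.

**Estimating shares in a small menu.** Let $|A|\le n$ and $\xi=\zeta/(3\cdot2^{(d+3)n})$. For each $y\in A$, consider the vector $(\mathbf 1\{z\succ y\})_{z\in A\setminus\{y\}}$. Using fresh evaluators, estimate to within $\xi/2$ the probability of each pattern on at most $d+1$ coordinates. Find by linear programming a distribution $\nu$ that matches these estimates to within $\xi/2$. The true law is feasible, and Lemma B.1 shows that $\nu(\mathbf 0)$ is within $\zeta$ of the share of $y$ in the menu $A$.

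We call this procedure at most $L+1$ times, with at most $n3^n$ estimates per call. By Hoeffding's inequality, $O(\xi^{-2}\log(Ln3^n/\delta))$ evaluators per estimate make all estimates accurate with probability at least $1-\delta/2$. This gives the stated sample size.

**The algorithm.** We eliminate alternatives one at a time, as in the single transferable vote. Start with $A=\emptyset$ and insert $L$ independent samples from $\pi_{\rm ref}$ in turn. Whenever $|A|=n$, delete the alternative of smallest estimated share. At the end, return the distribution on $A$ closest in $\ell_1$ to the estimated shares.

**Analysis.** Call $S$ *relevant* if $w^\sigma(S)>\epsilon$ and $\pi_{\rm ref}(S)\ge\kappa$. Only relevant sets need to be considered. The top segments of a ranking are nested, so distinct inclusion-minimal relevant sets have disjoint coalitions. There are thus fewer than $1/\epsilon$ minimal relevant sets. With probability at least $1-\epsilon^{-1}e^{-\kappa L}\ge1-\delta/2$, the sample meets all of them, and hence meets every relevant set.

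A deleted alternative has true share at most $1/n+2\zeta\le\epsilon$ in the current menu. If $S$ is relevant and $S\cap A=\{y\}$, then $y$ has share at least $w^\sigma(S)>\epsilon$ and is not deleted. The final menu therefore meets every relevant $S$, and the true shares of $S\cap A$ sum to at least $w^\sigma(S)$. The output is within $2n\zeta=\epsilon/2$ of the true shares in $\ell_1$, which proves the claim. ∎

## F Proofs of Lemma 5.2 and Theorem 5.3

### F.1 Extracting a two-tier model

A *$t$-parameter word* of length $n$ is a string over $\{0,1,\lambda_1,\dots,\lambda_t\}$ in which every $\lambda_i$ occurs, and whose positions of first occurrence satisfy $p_1<\dots<p_t$. If $W$ has $M$ parameters and $V$ is a string of length $M$, then $W(V)$ is obtained by replacing each $\lambda_i$ in $W$ by $V_i$.

**Theorem (Graham and Rothschild, 1971).** *For all $t\le M$ and $c$, there is an $n$ with the following property. For every $c$-coloring of the $t$-parameter words of length $n$, there is an $M$-parameter word $W$ of length $n$ such that $W(V)$ has the same color for all $t$-parameter words $V$ of length $M$.*

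Take $t=2$, $c=16$, and the resulting $n$. Since $d(\mathcal R)=\infty$, there are $y,z_1,\dots,z_n$ and rankings $\succ_a$ in $\mathcal R$, indexed by $a\in\{0,1\}^n$, such that $z_p\succ_a y$ exactly when $a_p=1$. Color each two-parameter word $Q$ of length $n$ by the function
$$\{0,1\}^2\to\{0,1\},\qquad(b,b')\mapsto\mathbf 1\big\{z_{p_1(Q)}\succ_{Q(b,b')}z_{p_2(Q)}\big\}.$$
Let $W$ be the word given by the theorem, let $g$ be the common color, and put $y_i=z_{p_i(W)}$.

Fix $x\in\{0,1\}^M$ and $i<j$. Let $V$ be $x$ with entries $i$ and $j$ replaced by $\lambda_1$ and $\lambda_2$. The word $Q=W(V)$ has first occurrences $p_i(W)$ and $p_j(W)$, and $Q(x_i,x_j)=W(x)$. Hence
$$\mathbf 1\{y_i\succ_{W(x)}y_j\}=g(x_i,x_j).$$
Moreover, $y_i\succ_{W(x)}y$ exactly when $x_i=1$. Transitivity through $y$ gives $g(1,0)=1$ and $g(0,1)=0$.

Thus $\succ_{W(x)}$ places the alternatives with $x_i=1$ above the rest. Each tier is ordered monotonically by index, in a direction fixed by $g(1,1)$ or $g(0,0)$ and independent of $x$. Reversing the indices if necessary makes the upper tier increasing. This proves Lemma 5.2. ∎

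### F.2 Hiding a group

In a two-tier model, the ranking of a slate depends only on the bits $x_i$ of its members. The unit vector $x=e_i$ ranks $y_i$ first. It therefore suffices to construct distributions $\mu_1,\dots,\mu_M$ on $\{0,1\}^M$ that agree on every set of at most $k$ coordinates and satisfy $\mu_i(e_i)\ge1/(8k^2)$.

For $0\le j\le k$, let
$$t_j=\tfrac12\sin^2\frac{j\pi}{2k}=\frac{1-\cos(j\pi/k)}4.$$
Let $c_0=c_k=1/2$, and $c_j=1$ otherwise. Discrete cosine orthogonality gives $\sum_j(-1)^jc_j\cos(\ell j\pi/k)=0$ for $0\le\ell<k$. Consequently,
$$\sum_{j=0}^k(-1)^jc_j\,p(t_j)=0\quad\text{for every polynomial }p\text{ of degree less than }k.\tag{2}$$

Put $\nu_0=\tau$ and $\nu_j=\tau/t_j$ for $j\ge1$, where $\tau$ makes these weights sum to one. Since $t_j\ge j^2/(2k^2)$ and $k\ge2$,
$$1/\tau\le1+\pi^2k^2/3\le4k^2.$$
Define
$$\mu_i=\sum_{j=0}^k\Big[\nu_j\,\mathrm{Ber}(t_j)+(-1)^jc_j\tau\,(\delta_1-\delta_0)\Big]\otimes\mathrm{Ber}(t_j)^{\otimes(M-1)},$$
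where the bracket is a measure on coordinate $i$, and $\delta_0,\delta_1$ are point masses.

*Each $\mu_i$ is a distribution.* For $j\ge1$, the measure $\nu_j\mathrm{Ber}(t_j)$ has mass at least $\tau$ at both points, because $t_j\le1/2$. Its bracket is therefore nonnegative. For $j=0$, the bracket is $\frac\tau2(\delta_0+\delta_1)$. The total mass is $\sum_j\nu_j=1$.

*The hidden group is large.* Since $t_0=0$, the term $j=0$ gives $\mu_i(e_i)\ge\tau/2\ge1/(8k^2)$.

*The marginals agree.* Compare $\mu_i$ with $\mu=\sum_j\nu_j\mathrm{Ber}(t_j)^{\otimes M}$ on an event that fixes at most $k$ coordinates. If coordinate $i$ is not fixed, the difference is zero because $\delta_1-\delta_0$ has total mass zero. Otherwise the difference is
$$\pm\tau\sum_j(-1)^jc_j\,t_j^a(1-t_j)^b\qquad\text{with }a+b\le k-1,$$
which vanishes by (2). This proves Theorem 5.3.

Once the questioner's randomness is fixed, each transcript of at most $k/2$ adaptive pairwise comparisons is an event depending on at most $k$ coordinates. Such transcripts thus have the same law under every $\mu_i$ as well. ∎

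## G Proof of Proposition 5.4

Let $\ell=\lceil k/2\rceil$, and define the Jackson-kernel polynomial $p$ by
$$p(\sin^2\varphi)=\Big(\frac{\sin\ell\varphi}{\ell\sin\varphi}\Big)^4.$$
It has degree $2(\ell-1)\le k-1$. It satisfies $p(0)=1$ and $0\le p(t)\le\min\{1,\ell^{-4}t^{-2}\}$ on $(0,1]$. Hence
$$Z:=\sum_{j=0}^{M-1}p(j/M)\le1+M\int_0^\infty\min\{1,\ell^{-4}t^{-2}\}\,dt=1+\frac{2M}{\ell^2}\le1+\frac{8M}{k^2}.$$

Let $N_y=\sum_z\mathbf 1\{z\succ y\}$, and set $\pi(y)=\mathbb E[p(N_y/M)]/Z$. In each ranking the values $N_y$ are a permutation of $0,\dots,M-1$, so $\pi$ is a policy. It is determined by $\mathrm P_k^\sigma$, because $p(N_y/M)$ has degree at most $k-1$ in the indicators $\mathbf 1\{z\succ y\}$. Finally, $N_y=0$ on the group of $y$, so
$$\pi(y)\ge\frac{w_y^\sigma}Z\ge\frac{k^2}{k^2+8M}\,w_y^\sigma.\qquad∎$$
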